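\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\title{Adversarially Robust Row Sampling with Triple-Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A row sampling algorithm reads the rows of an $n\times d$ matrix once and keeps a small reweighted subset that spectrally approximates everything read so far. It is adversarially robust if it remains correct when each row may depend on its earlier outputs. Offline, $O(d/\eps^2)$ rows suffice for error $\eps$. Braverman et al.\ (NeurIPS 2021) gave robust algorithms for this problem, and later work lowered the overhead over the offline bound to a power of $\log\log(n\kappa)$, where $\kappa$ is the online condition number. We reduce this overhead exponentially at high accuracy: for $\eps\le\log^{-6}(n\kappa)$, we give a robust algorithm that stores $O(d\eps^{-2}(\log\log\log(n\kappa))^4)$ rows. The algorithm does not show the adversary all the rows that it holds, and we prove that this is necessary. Over a wide range of parameters, every algorithm whose stored rows are visible, and in particular every deterministic algorithm, must store $\Omega(d\eps^{-2}(\log\log\kappa)^2)$ rows, however much other memory it has.
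\end{abstract}

\section{Introduction}
A summary of a data stream is often used while the stream is still arriving, and decisions based on the summary can change the data that comes next. The adversarial streaming model~\cite{BJWY20} asks for algorithms that stay correct under such feedback. We study the cost of this requirement for one of the basic summaries of numerical linear algebra, a reweighted subset of the rows of a matrix.

Let $A_t$ be the matrix with rows $a_1,\ldots,a_t\in\R^d$. A matrix $M$ is an \emph{$\eps$-approximation} of $A$ if
\[(1-\eps)A^\top A\preceq M^\top M\preceq(1+\eps)A^\top A.\]
The model is a game with $n\ge d$ rounds. In round $t$:
\begin{enumerate}
\item The adversary, knowing all earlier outputs, chooses a row $a_t$.
\item The algorithm receives $a_t$, flips fresh coins, and discards any of its rows that it wishes. A discarded row can never be used in an output again.
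\item The algorithm outputs a matrix $M_t$ whose rows are rescalings of the rows it stores.
\end{enumerate}
The algorithm succeeds if every $M_t$ is an $\eps$-approximation of $A_t$. Its cost is the largest number of rows it stores at one time. It is given $n$ and an upper bound $\kappa\ge2$ on the \emph{online condition number}, which is $\|A_n\|$ divided by the smallest nonzero singular value of any $A_t$.

\paragraph{Related Works.}
Batson, Spielman and Srivastava~\cite{BSS12} showed that $O(d/\eps^2)$ rows suffice offline, which is optimal in general. Braverman, Hassidim, Matias, Schain, Silwal and Zhou~\cite[Theorem 1.2]{BHM21} gave a robust bound of $O(d^2\kappa\eps^{-2}\log n\log\kappa)$ rows for online importance sampling.\footnote{They state the bound in terms of the largest condition number of a prefix. We follow the later literature in using the online condition number.} They also showed that merge and reduce is robust. The dependence on $\kappa$ was made polylogarithmic in~\cite{JPW23,KS25}. Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein~\cite{GKP26} then proved that the online leverage score sampling of~\cite{CMP16} is robust with $O(d\eps^{-2}\log n\log\kappa)$ rows.

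An algorithm that never discards a sampled row must lose a logarithmic factor~\cite{CMP16}. Smaller bounds come from feeding an online sample into merge and reduce~\cite{CWZ23,CWXZ25}. In this way, Kenneth-Mordoch and Sapir~\cite{KS25} obtained a robust algorithm with $\widetilde O(d\eps^{-2}(\log\log(n\kappa))^4)$ rows. Using~\cite{GKP26} and~\cite{BSS12} as the two components gives $O(d\eps^{-2}(\log\log(n\kappa))^3)$ rows. Other work treats non-adaptive streams by repeated resampling~\cite{KL13,KPPS17}, or saves space by rounding the entries of the stored rows~\cite{WWXZ26}.

\subsection{Our Contributions}
Our main result improves the spectral approximation bound of~\cite[Theorem 1.2]{BHM21} and of its successors.

\begin{theorem}[Robust row sampling]\label{thm:main}
For every $\eps\in(0,1)$ there is an algorithm that, against every adaptive adversary and with probability $1-O(1/n)$, outputs an $\eps$-approximation of $A_t$ at each time $t$ while storing
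\[O\Bigl(d\,\bigl(\eps^{-2}+\log^{12}(n\kappa)\bigr)\,\bigl(\log\log\log(n\kappa)\bigr)^4\Bigr)\]
rows. Its total memory is $O(d)$ real numbers times this bound.
\end{theorem}

The online and merge-and-reduce algorithms above output all the rows they hold. Our second result shows that no algorithm of that kind can match Theorem~\ref{thm:main}.

\begin{theorem}[Visible samples must be larger]\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $d$, all $d^5\le\kappa\le2^d$, and all $2^{-\sqrt{\log d}}\le\eps\le1/10$. An adversary who sees the set of stored rows can defeat, with certainty, any algorithm that stores at most $c\,d\eps^{-2}(\log\log\kappa)^2$ rows. It uses at most $d^2$ rows, with online condition number at most $\kappa$.
\end{theorem}

Theorem~\ref{thm:lower} allows unlimited computation and auxiliary memory. It covers all deterministic row sampling algorithms, and all those that are robust in the white-box model of~\cite{ABJ22}. For $n=d^2$, $\kappa=d^5$ and $\eps=\log^{-6}(n\kappa)$, the two theorems give an exponential gap between the overheads of hidden and visible samples.

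\begin{figure}[htb]
\centering
\begin{tabular}{l|c|c}
Result & Rows stored, divided by $d/\eps^2$ & Stored rows\\\hline\hline
\cite{BHM21} & $O(d\kappa\log n\log\kappa)$ & visible\\
\cite{GKP26} & $O(\log n\log\kappa)$ & visible\\
\cite{GKP26} with merge and reduce & $O((\log\log(n\kappa))^3)$ & visible\\\hline
Theorem~\ref{thm:lower} & $\Omega((\log\log\kappa)^2)$ & visible\\
Theorem~\ref{thm:main}, for $\eps\le\log^{-6}(n\kappa)$ & $O((\log\log\log(n\kappa))^4)$ & partly hidden
\end{tabular}
\caption{Overhead of adversarially robust spectral approximation.}
\end{figure}

We describe the approach informally. After online sampling, the merge-and-reduce tree has height $h=O(\log\log(n\kappa))$. The overhead $h^3$ has two sources. Each row is resampled $h$ times, which costs $h^2$, and $h$ summaries are held at once.

For the first source, we do not build a summary of level $j$ from its two children. We build it from the summaries of the level obtained by clearing the lowest set bit of $j$, so each row is resampled only $O(\log h)$ times. The rows waiting for level $j$ are thinned with coins that stay secret until the summary is complete. For the second source, we let the summaries share space, by sampling a row according to its importance relative to rows outside its own summary. A summary is then no longer accurate on its own, and the adversary could try to align the errors of many summaries. We prevent this by recording the accumulated error in barrier matrices, which we call ledgers, and by choosing the weights of each sample to protect them.

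Several ingredients come from earlier work. Keeping coins secret until they are used is the principle of sketch switching~\cite{BJWY20}, and the bit-clearing rule is that of a Fenwick tree~\cite{Fen94}. Our probabilities are a form of the reverse online leverage scores of~\cite{BDM20}. Ledgers combine the barriers of~\cite{BSS12,CMP16} with the potential of Lee and Sun~\cite{LS15}. Adjusting sample weights to known totals is classical in survey sampling~\cite{DS92}. To analyze it without losing a factor $\log d$, we use sharp matrix concentration~\cite{BBH23,BH24} after removing the large directions of a covariance operator, as Bansal, Jiang and Meka do~\cite{BJM23}.

\paragraph{Scope of the Results.}
Theorem~\ref{thm:main} does not improve the best bound for constant $\eps$. The algorithm keeps $O(h)$ dense $d\times d$ matrices, so it saves no memory on very sparse inputs such as graphs. We use exact real arithmetic and do not analyze running time. We do not treat the projection-cost and $L_1$ parts of~\cite[Theorem 1.2]{BHM21}, and we do not know whether the remaining overhead is necessary.

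\section{Sample and Reweight}\label{sec:tools}
We write $\ip{X,Y}=\tr(X^\top Y)$, $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are to base two. The \emph{Gram matrix} of rows $b_i$ is $\sum_ib_ib_i^\top$. A statement with $\pm$ is asserted for both signs. We assume that $n$ exceeds a large constant, since otherwise we can store everything.

Let $c_0>0$ be a sufficiently small absolute constant. Throughout this section, we fix parameters with
\begin{equation}\label{eq:params}
0<\gamma\le1/\log n,\qquad 0<\alpha\le c_0(\gamma/\log n)^2,\qquad \ell=c_0\alpha^2.
\end{equation}
In a \emph{double sample} with thresholds $p_i\in(0,1]$, each index $i$ receives two independent uniform \emph{marks} in $[0,1]$, and is kept if at least one of them is at most $p_i$. Our first lemma says that such a sample needs no logarithmic oversampling if its weights may be chosen afterwards.

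\begin{lemma}[Reweighting]\label{lem:reweight}
Fix at most $n$ nonzero vectors $v_i\in\R^d$ with $W=\sum_iv_iv_i^\top\preceq I$, and a list of at most $n$ matrices $Y\succeq0$. Take a double sample with $p_i\ge\min\{1,\|v_i\|^2/\ell\}$. With probability at least $1-n^{-10}$, there are weights $w_i\ge0$, supported on the sample, such that $X=\sum_i(w_i-1)v_iv_i^\top$ satisfies $\|X\|\le\alpha/2$ and
\[\ip{Y,\ \pm X/\alpha+2X^2/\alpha^2}\le\ip{Y,W}+\gamma\tr Y\qquad\text{for every $Y$ in the list.}\]
\end{lemma}

The last inequality lets us add up many errors. We measure them against a reference matrix $K\succ0$ that may increase over time in the Loewner order.

\begin{definition}[Ledger]
A \emph{ledger} with integer exponent $q\ge1$ and scale $\beta>0$ is a pair of matrices $0\preceq D_\pm\prec K$, initially zero. Its \emph{gaps} are $U_\pm=K-D_\pm$, and its \emph{potentials} are $\Phi_\pm=\tr\bigl((KU_\pm^{-1})^q\bigr)$. A \emph{charge} $(T,\Delta)$, with $T\succeq0$ and $\Delta$ symmetric, performs
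\[D_\pm\gets\bigl[D_\pm+(\pm\Delta-\alpha T)/\beta\bigr]_K.\]
Here $[Z]_K=K^{1/2}(K^{-1/2}ZK^{-1/2})_+K^{1/2}$, and $(\cdot)_+$ replaces negative eigenvalues by zero. The charge is \emph{legal} if afterwards $D_\pm\prec K$ and the new potentials are at most $(1+\gamma)\Phi_\pm+d$.
\end{definition}

\begin{lemma}[Ledger bounds]\label{lem:ledger}
Suppose a ledger has received $r\le1/\gamma$ charges, all legal. Then $\Phi_\pm\le3(r+1)d$. Moreover, every run of consecutive charges satisfies
\[\pm\sum\Delta\preceq\alpha\sum T+\beta K,\]
where $K$ is the current reference matrix.
\end{lemma}

The additive term $\beta K$ is paid once for the whole run, rather than once per charge. The next lemma produces legal charges.

\begin{lemma}[Thinning]\label{lem:thin}
Fix at most $n$ nonzero rows $b_i$ with Gram matrix $S$, a matrix $T\succeq S$, and at most $n/2$ ledgers. Let $\Lambda\succ0$ satisfy $\Lambda\preceq\frac{\beta}{q\alpha}U_\pm$ for each of these ledgers. Take a double sample with
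\[p_i\ge\min\{1,\ b_i^\top(T+\Lambda)^{-1}b_i/\ell\}.\]
With probability at least $1-n^{-10}$, there are weights $w_i\ge0$, supported on the sample, such that $\Delta=\sum_iw_ib_ib_i^\top-S$ satisfies $\pm\Delta\preceq\alpha(T+\Lambda)$ and $(T,\Delta)$ is a legal charge for each of the ledgers.
\end{lemma}

We write $\textsc{Reweight}$ for the procedure that picks such weights by a fixed rule, charges the ledgers, and returns the nonzero rows $\sqrt{w_i}\,b_i$. If no such weights exist, the whole algorithm halts. The conditions on $w$ are convex, and they involve the discarded rows only through $S$.

\section{Adversarial Robustness of Spectral Approximation}\label{sec:alg}
By decreasing $\eps$, we may assume $\eps\le\log^{-6}(n\kappa)$. We first shorten the stream with a known filter.

\begin{theorem}[{\cite[Algorithm 1 and Theorem 3.4]{GKP26}}]\label{thm:filter}
There are a constant $C_0\ge1$ and an online algorithm that either drops each row or passes on a rescaling of it, with the following guarantee. Against any adaptive adversary, with probability at least $1-3/n$, it passes at most $C_0d\eps^{-2}\log n\log\kappa$ rows, and at each time $t$ the rows passed so far form an $(\eps/2)$-approximation of $A_t$. Its decisions use the previously passed rows only through their Gram matrix.
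\end{theorem}

Let $P=2^h$ be the least power of two with $P\ge\min\{n,C_0\log n\log\kappa\}$. Put
\[k=\lfloor\log h\rfloor+1,\qquad\gamma=1/P,\qquad\alpha=c_1\eps/k,\qquad\ell=c_0\alpha^2,\qquad m=\lceil d/\ell\rceil.\]
For a small enough constant $c_1$, these satisfy~\eqref{eq:params}. In particular $\alpha\le4^{-h}$. We cut the filtered stream into \emph{blocks} of $m$ rows. There are at most $P$ blocks unless the filter fails; the algorithm halts if there are more.

The reference matrix $K$ is $\mu I$ plus the Gram matrix of the completed blocks. Here $\mu=\|a\|^2/\kappa^2$, where $a$ is the first nonzero input row. Thus $\mu$ is at most every nonzero eigenvalue of every $A_t^\top A_t$.

\paragraph{Nodes.}
A \emph{node} of level $j\in\{0,\ldots,h\}$ is a dyadic interval of $2^j$ blocks. As in merge and reduce, the completed blocks are partitioned into a stack of nodes, newest on top, and the top two are merged whenever their levels agree. The stack never has more than $h+2$ nodes. For an interval $Q$ of blocks, let $K_Q$ be its Gram matrix. For a stack node $J$, let $K_{\ge J}$ be the Gram matrix of $J$ and all nodes above it. When a node $J$ is formed, we compute a \emph{summary} $M_J$, consisting of rescaled rows of $J$.

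\paragraph{Hidden reservoirs.}
For $1\le j\le h$, let $\pi(j)$ be $j$ with its lowest set bit cleared. \emph{Reservoir $j$} is offered the rows of every summary of level $\pi(j)$, and is emptied whenever a node of level $j$ is formed. It records the Gram matrix $S_j$ of the rows offered since it was last emptied. It also owns a permanent ledger with exponent $h$ and scale $\alpha/h$, whose gaps define
\[\Lambda_j=h^{-2}\bigl(U_+^{-1}+U_-^{-1}\bigr)^{-1}.\]
An offered row $b$ receives two marks. The reservoir keeps it as long as one of them is at most
\begin{equation}\label{eq:threshold}
\min\{1,\ b^\top(K_{\ge J}+\Lambda_j)^{-1}b/\ell\},
\end{equation}
where $J$ is the stack node that currently contains $b$. Until the reservoir is emptied, $K_{\ge J}$ and $\Lambda_j$ only increase. The thresholds therefore only decrease, and the reservoir always holds exactly the double sample for the current thresholds.

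\paragraph{Displayed rows.}
Each stack node $J$ has a set $O_J$ of \emph{displayed} rows, initially $M_J$, and a ledger with exponent $k$ and scale $k\alpha$. When $J$ is pushed, its ledger is a copy of the ledger of the node below it, or is zero if there is no such node. With $U$ ranging over both gaps of all stack nodes, define
\begin{equation}\label{eq:display}
\Lambda=K^{1/2}\Bigl(\sum_U\bigl(K^{1/2}U^{-1}K^{1/2}\bigr)^k\Bigr)^{-1/k}K^{1/2},\qquad p(b)=\min\{1,\ b^\top\Lambda^{-1}b/\ell\}.
\end{equation}
The output $M_t$ consists of the displayed rows and the rows of the unfinished block. Algorithm~\ref{alg:main} runs whenever a block is completed.

\begin{algorithm}[htb]
\caption{Processing a completed block $J$}\label{alg:main}
\begin{algorithmic}[1]
\State $K\gets K+K_J$; $j\gets0$; $M_J\gets$ the rows of $J$
\Loop
\State Push $J$, with $O_J\gets M_J$, and offer $M_J$ to every reservoir $j'$ with $\pi(j')=j$\label{line:push}
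\If{the node below $J$ does not exist or has level other than $j$} exit the loop\EndIf
\State Pop the top two nodes; $J\gets$ their union; $j\gets j+1$
\State $M_J\gets\textsc{Reweight}$ on reservoir $j$, with $S=S_j$, $T=S_j+K_J$, $\Lambda_j$, and its ledger\label{line:harvest}
\State Empty reservoir $j$ and set $S_j\gets0$
\EndLoop
\While{some stack node $J$ has $|O_J|>8\sum_{b\in O_J}p(b)+m/h$}
\State Take a fresh double sample of $O_J$ with thresholds $p(b)$
\State $O_J\gets\textsc{Reweight}$ on it, with $S=T=O_J^\top O_J$, $\Lambda$, and the ledgers of $J$ and all nodes above $J$\label{line:thin}
\EndWhile
\end{algorithmic}
\end{algorithm}

For an interval $Q$ that is a union of formed nodes of level $j$, let $B_j(Q)$ be the sum of $M_J^\top M_J$ over those nodes. The next three lemmas hold as long as the algorithm has not halted.

\begin{lemma}[Accuracy of the summaries]\label{lem:summaries}
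For all such $j$ and $Q$,
\[\pm(B_j(Q)-K_Q)\preceq k\alpha\,(3K_Q+2K/h).\]
\end{lemma}

\begin{lemma}[Size of the reservoirs]\label{lem:reservoirs}
After each execution of Line~\ref{line:push}, the thresholds~\eqref{eq:threshold} sum to $O(mk^2)$. The sum is over all reservoirs and all rows offered to them since they were last emptied.
\end{lemma}

\begin{lemma}[Accuracy and size of the display]\label{lem:display}
Suppose Line~\ref{line:thin} has been applied at most $H=O(k)$ times to each node. Then, summing over the stack,
\[\pm\sum_J(O_J^\top O_J-K_J)\preceq O(k\alpha)K.\]
Moreover, $\sum_J|O_J|=O(m)$ when Algorithm~\ref{alg:main} ends.
\end{lemma}

Together with Lemma~\ref{lem:thin}, these give Theorem~\ref{thm:main}; see Appendix~\ref{app:alg}.

\begin{remark}
Appending a response to each row gives robust $(1+O(\eps))$-approximate least squares regression with the same bound. Applying~\cite{BSS12} to a copy of $M_t$ reduces the output itself to $O(d/\eps^2)$ rows, with error $O(\eps)$.
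\end{remark}

\section{Lower Bound for Visible Samples}\label{sec:lower}
Keeping $rp$ out of many Gaussian rows in dimension $p$ creates an error of order $r^{-1/2}$ on a constant fraction of the dimensions. An adversary who sees the sample can preserve those dimensions and reuse the others for new, much longer rows. The algorithm must eventually thin the old rows again to make room. After $h$ repetitions, the error on the surviving subspace is of order $h/\sqrt r$. The use of hard instances at increasing scales follows the online lower bound of~\cite{CMP16}. Here we must also handle discarded rows and arbitrary reweighting.

The notation in this section is independent of Section~\ref{sec:alg}. Let $d,\kappa,\eps$ be as in Theorem~\ref{thm:lower}, let $\rho$ be a large integer constant, and set
\[h=\lfloor\tfrac13\log_\rho\log\kappa\rfloor,\quad r=\lfloor(h/(12\eps))^2\rfloor,\quad d_h=\lfloor d/(4\rho^h)\rfloor,\quad d_j=\rho^{h-j}d_h,\quad s_j=rd_j.\]
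A \emph{chain} is a sequence $\{1,\ldots,s_0\}=S_0\supset S_1\supset\cdots\supset S_h$ with $|S_j|=s_j$.

\begin{lemma}[Errors accumulate along every chain]\label{lem:gadget}
There is a matrix $G\in\R^{s_0\times d_0}$, with rows $g_i$ and all singular values in $[\sqrt{s_0}/2,2\sqrt{s_0}]$, that has the following property. Every chain can be assigned subspaces $\R^{d_0}=V_0\supset\cdots\supset V_h$, where $V_j$ has dimension $d_j$ and depends only on $S_0,\ldots,S_j$. For every $w$ supported on $S_h$ with $0\le w_i\le2s_0/d_h$ and $\sum_iw_i\ge(1-2\eps)s_0$, some $x\in V_h$ satisfies
\[\sum_iw_i\ip{g_i,x}^2>(1+2\eps)\|Gx\|^2.\]
\end{lemma}

The adversary inserts scaled copies of $G$, with extra coordinates that enforce the two conditions on $w$, until the algorithm has thinned one copy along a whole chain. The details are in Appendix~\ref{app:lower}.

\begin{thebibliography}{WWXZ26}
\bibitem[ABJ+22]{ABJ22} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS 2022.
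\bibitem[BBH23]{BBH23} A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[BDM+20]{BDM20} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.
\bibitem[BH24]{BH24} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[BHM+21]{BHM21} V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal, S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. NeurIPS 2021; arXiv:2106.14952.
\bibitem[BJM23]{BJM23} N. Bansal, H. Jiang, R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. STOC 2023.
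\bibitem[BJWY20]{BJWY20} O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.
\bibitem[Bou02]{Bou02} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 2002.
\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem[CMP16]{CMP16} M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
\bibitem[CWXZ25]{CWXZ25} V. Cohen-Addad, D. P. Woodruff, S. Xie, S. Zhou. Nearly space-optimal graph and hypergraph sparsification in insertion-only data streams. arXiv:2510.18180.
\bibitem[CWZ23]{CWZ23} V. Cohen-Addad, D. P. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023.
\bibitem[DS92]{DS92} J.-C. Deville, C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 1992.
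\bibitem[Fen94]{Fen94} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Softw. Pract. Exper.} 24, 1994.
\bibitem[GKP+26]{GKP26} G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Z\"ocklein. An online sparsification algorithm from the book. arXiv:2607.23098.
\bibitem[JPW23]{JPW23} S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. FOCS 2023.
\bibitem[KL13]{KL13} J. A. Kelner, A. Levin. Spectral sparsification in the semi-streaming setting. \emph{Theory Comput. Syst.} 53, 2013.
\bibitem[KPPS17]{KPPS17} R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.
\bibitem[KS25]{KS25} Y. Kenneth-Mordoch, S. Sapir. On the adversarial robustness of online importance sampling. arXiv:2507.02394.
\bibitem[LS15]{LS15} Y. T. Lee, H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS 2015.
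\bibitem[Mec19]{Mec19} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem[WWXZ26]{WWXZ26} L. Wang, D. P. Woodruff, S. Xie, S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:tools}}
The letter $C$ denotes absolute constants that do not depend on $c_0$.

\begin{theorem}[Concentration inequalities]\label{thm:conc}
Let $Z=\sum_iZ_i$ be a finite sum of independent centered terms with $\|Z_i\|\le R$, and let $t>0$.
\begin{enumerate}
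\item[(a)] \emph{(Bernstein~\cite{Tro12}.)} If the terms are symmetric $d\times d$ matrices and $\|\E Z^2\|\le\sigma^2$, then $\|Z\|\le C(\sigma\sqrt t+Rt)$ with probability at least $1-2de^{-t}$.
\item[(b)] \emph{(Sharp matrix Bernstein~\cite{BH24}.)} If in addition $\E\ip{Y,Z}^2\le\nu^2\|Y\|_F^2$ for all $Y$, then with probability at least $1-4de^{-t}$,
\[\|Z\|\le2\sigma+C\bigl(\nu^{1/2}\sigma^{1/2}(\log d)^{3/4}+\nu\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\bigr).\]
\item[(c)] \emph{(Talagrand's inequality~\cite{Bou02}.)} If the terms lie in a Euclidean space and $\E\ip{u,Z}^2\le\nu^2$ for all unit vectors $u$, then $\|Z\|\le2\E\|Z\|+C(\nu\sqrt t+Rt)$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Indices with $p_i=1$ get weight one and contribute no error, so we omit them. Let $V_i=v_iv_i^\top$. Then $\|V_i\|_F/p_i\le\ell$. Put $t=20\log n$, so that $\ell\le t^{-8}$ by~\eqref{eq:params}.

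Let $z_i=1/p_i-1$ if the first mark of $i$ is at most $p_i$, and $z_i=-1$ otherwise. Then $z_i$ is centered, $|z_i|\le1/p_i$, and its variance is $c_i=1/p_i-1$. The matrix $E=\sum_iz_iV_i$ satisfies $\E E^2\preceq\ell W$. Its covariance operator on symmetric matrices is $\mathcal C(Y)=\sum_ic_i\ip{V_i,Y}V_i$. Let $\Pi$ be the spectral projection of $\mathcal C$ onto the eigenvalues that are at least $\ell^{3/2}$, and let $\mathcal C^+$ be the pseudoinverse. Define
\[y_i=c_i\ip{V_i,\mathcal C^+\Pi E},\qquad F=E-\Pi E=\sum_iz_i(V_i-\Pi V_i).\]
Then $\sum_iy_iV_i=\mathcal C\mathcal C^+\Pi E=\Pi E$. Define $z_i',y_i',F'$ in the same way from the second marks. We let each of the two samples correct the other:
\[w_i=\tfrac12(1+z_i)(1-y_i')+\tfrac12(1+z_i')(1-y_i).\]
These weights vanish outside the double sample, and expanding gives
\[2X=F+F'-Q,\qquad Q=\sum_i(z_iy_i'+z_i'y_i)V_i.\]
The estimates below, and their primed versions, all hold together with probability at least $1-O(ne^{-t})\ge1-n^{-10}$.

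\emph{The corrections.} The scalar $y_i=\sum_jz_jc_i\ip{V_i,\mathcal C^+\Pi V_j}$ has terms bounded by $\ell^2/\ell^{3/2}=\ell^{1/2}$. Its variance is $c_i^2\ip{V_i,\mathcal C^+\Pi V_i}\le\ell^{1/2}$. The scalar case of Theorem~\ref{thm:conc}(a) gives $|y_i|\le C\ell^{1/4}\sqrt t\le1$, so $w_i\ge0$. Conditionally on the first marks, $\sum_iz_i'y_iV_i$ is a sum of independent centered matrices, and (a) bounds its norm by $C\max_i|y_i|\,(\sqrt{\ell t}+\ell t)$. The other half of $Q$ is symmetric to this one. Hence
\[\|Q\|\le C\ell^{3/4}t.\]

\emph{The remainder.} Since $\Pi$ commutes with $\mathcal C$, the entries of $F$ are uncorrelated with those of $\Pi E$. Thus $\E F^2=\E E^2-\E(\Pi E)^2\preceq\ell W$. The covariance operator of $F$ has norm at most $\ell^{3/2}$, and the terms of $F$ have Frobenius norm at most $\ell$. Apply (b) with $\sigma=\sqrt\ell$, $\nu=\ell^{3/4}$ and $R=\ell$. Since $\ell\le t^{-8}$, it gives $\|F\|\le C\sqrt\ell$.

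For $Y$ in the list, (a) and $\|Y\|_F\le\tr Y$ give $|\ip{Y,F}|\le C\ell^{3/4}t\tr Y$. Next apply (c) to $FY^{1/2}$ in the Frobenius norm, with $\nu=\ell^{3/4}\sqrt{\tr Y}$ and $R=\ell\sqrt{\tr Y}$. Since $\E\|FY^{1/2}\|_F^2\le\ell\ip{Y,W}$, we obtain
\[\ip{Y,F^2}=\|FY^{1/2}\|_F^2\le8\ell\ip{Y,W}+C\ell^{3/2}t^2\tr Y.\]

\emph{Conclusion.} We have $\|X\|\le C\sqrt\ell\le\alpha/2$ for small $c_0$. Using $X^2\preceq\frac34(F^2+F'^2+Q^2)$ and $\ell=c_0\alpha^2$,
\[\ip{Y,\pm X/\alpha+2X^2/\alpha^2}\le24c_0\ip{Y,W}+C(\sqrt\alpha\,t+\alpha t^2)\tr Y.\]
Finally, $\sqrt\alpha\,t\le20\sqrt{c_0}\,\gamma$ by~\eqref{eq:params}, which proves the lemma for small $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
We have $\Phi_\pm=\sum_i(1-\lambda_i)^{-q}$, where the $\lambda_i$ are the eigenvalues of $D_\pm^{1/2}K^{-1}D_\pm^{1/2}$. Increasing $K$ therefore does not increase $\Phi_\pm$. The initial value is $d$, so after $r$ legal charges $\Phi_\pm\le(1+\gamma)^r(r+1)d\le3(r+1)d$.

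Since $[Z]_K\succeq Z$, each charge satisfies $\pm\Delta-\alpha T\preceq\beta(D_\pm^{\rm new}-D_\pm^{\rm old})$. Sum this over the run, and use $D_\pm\succeq0$ at its start and $D_\pm\prec K$ at its end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $R=T+\Lambda$. For each gap $U$ of each ledger, put
\[\Lambda_0=\frac{\beta}{q\alpha}U,\quad R_0=T+\Lambda_0\succeq R,\quad G=U^{-1/2}KU^{-1/2},\quad Y=R_0^{-1}\Lambda_0^{1/2}G^q\Lambda_0^{1/2}R_0^{-1}.\]
Apply Lemma~\ref{lem:reweight} to the vectors $R^{-1/2}b_i$ and the matrices $R^{1/2}YR^{1/2}$. It gives weights for which $\Delta=R^{1/2}XR^{1/2}$ satisfies
\begin{equation}\label{eq:delta}
\pm\Delta\preceq\alpha R/2,\qquad\ip{Y,\pm\Delta/\alpha+2\Delta R^{-1}\Delta/\alpha^2}\le\ip{Y,T+\gamma R}.
\end{equation}
We check legality for $U=U_+$. The case $U=U_-$ is the same with $-\Delta$ in place of $\Delta$.

Before the operation $[\cdot]_K$, the new gap is
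\[\widetilde U=U+(\alpha T-\Delta)/\beta=U^{1/2}(I+Z/q)U^{1/2},\qquad Z=\Lambda_0^{-1/2}(T-\Delta/\alpha)\Lambda_0^{-1/2}.\]
Here $I+Z=\Lambda_0^{-1/2}(R_0-\Delta/\alpha)\Lambda_0^{-1/2}\succ0$, so $\widetilde U\succ0$. The Lieb--Thirring inequality~\cite{Bha97} states that $\tr((AB)^q)\le\tr(A^qB^q)$ for $A,B\succeq0$. Combining it with $(1+z/q)^q\ge1+z$ for $z>-1$, we get
\[\tr\bigl((K\widetilde U^{-1})^q\bigr)\le\ip{G^q,(I+Z/q)^{-q}}\le\ip{G^q,(I+Z)^{-1}}=\ip{Y,R_0(R_0-\Delta/\alpha)^{-1}R_0}.\]
Apply $(1-x)^{-1}\le1+x+2x^2$, valid for $|x|\le1/2$, to $R_0^{-1/2}\Delta R_0^{-1/2}/\alpha$. By $R_0^{-1}\preceq R^{-1}$ and~\eqref{eq:delta}, the last expression is at most
\[\ip{Y,R_0+\Delta/\alpha+2\Delta R^{-1}\Delta/\alpha^2}\le\ip{Y,R_0+T+\gamma R}\le(1+\gamma)\ip{Y,R_0+T}.\]
On the other hand, $R_0\Lambda_0^{-1}R_0=R_0+T+T\Lambda_0^{-1}T$, so the old potential satisfies
\[\Phi_+=\tr G^q=\ip{Y,R_0\Lambda_0^{-1}R_0}\ge\ip{Y,R_0+T}.\]
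Finally, $[\cdot]_K$ replaces each eigenvalue $g$ of $K\widetilde U^{-1}$ by $\max\{g,1\}$. This keeps the gap positive definite and adds at most $d$ to the potential.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:alg}
We start with the contents of the reservoirs. After each execution of Line~\ref{line:push}, the following holds for every $j$.
\begin{quote}
$(*)$ The rows offered to reservoir $j$ since it was last emptied are exactly the rows of the level-$\pi(j)$ summaries inside the stack nodes whose level $i$ satisfies $\pi(j)\le i<j$.
\end{quote}
Pushing a new block preserves $(*)$. When two nodes of level $j-1$ merge into $J$, all other stack nodes have level at least $j$. So reservoir $j$ has been offered exactly the level-$\pi(j)$ summaries inside $J$, and it is then emptied. The lower reservoirs are already empty. Reservoirs $j'>j$ with $\pi(j')\ne j$ need no change, and those with $\pi(j')=j$ are offered $M_J$. This proves $(*)$. It also shows that $S_j=B_{\pi(j)}(J)$ in Line~\ref{line:harvest}.

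We will use $\alpha\le4^{-h}$ freely, as well as $\tr G\le d\,(\tr(G^q)/d)^{1/q}$ for $G\succeq0$.

\begin{proof}[Proof of Lemma~\ref{lem:summaries}]
We prove the bound with $k$ replaced by the number of set bits of $j$, which is at most $k$, by induction on that number. For $j=0$ there is no error.

For $j\ge1$, the level-$j$ nodes in $Q$ correspond to consecutive charges to the ledger of reservoir $j$, which receives at most $P$ charges in all. For this run,
\[\sum\Delta=B_j(Q)-B_{\pi(j)}(Q),\qquad\sum T=B_{\pi(j)}(Q)+K_Q.\]
The induction hypothesis gives $B_{\pi(j)}(Q)\preceq2K_Q+K/h$. By Lemma~\ref{lem:ledger},
\[\pm\bigl(B_j(Q)-B_{\pi(j)}(Q)\bigr)\preceq\alpha(3K_Q+K/h)+\alpha K/h.\]
Since $\pi(j)$ has one set bit fewer than $j$, this completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reservoirs}]
By Lemma~\ref{lem:ledger}, each gap of a reservoir's ledger satisfies $\tr(KU^{-1})\le d\,(3(P+1))^{1/h}=O(d)$. Hence $\Lambda_*=(\sum_j\Lambda_j^{-1})^{-1}$ satisfies
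\[\Lambda_*\preceq\Lambda_j\ \text{ for all }j,\qquad\tr(K\Lambda_*^{-1})=O(h^3d).\]
The intervals $[\pi(j),j)$ have at most $k$ distinct lengths, and those of equal length are disjoint. By $(*)$, each stack node $J$ therefore contributes to at most $k$ reservoirs. By Lemma~\ref{lem:summaries}, each contribution has Gram matrix at most $2K_J+2k\alpha K/h$. So the sum of the thresholds is at most
\[\frac k\ell\sum_J\Bigl(2\tr\bigl(K_J(K_{\ge J}+\Lambda_*)^{-1}\bigr)+\frac{2k\alpha}{h}\tr(K\Lambda_*^{-1})\Bigr).\]
The second terms in the parentheses total $O(k\alpha h^3d)=O(d)$. For the first terms, use $\tr(K_JN^{-1})\le\ln\det N-\ln\det(N-K_J)$ with $N=K_{\ge J}+\Lambda_*$. These differences telescope along the stack, and their sum is at most
\[\ln\det(K+\Lambda_*)-\ln\det\Lambda_*\le d\ln\bigl(1+\tr(K\Lambda_*^{-1})/d\bigr)=O(dk).\]
The total is $O(dk^2/\ell)=O(mk^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:display}]
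Count the charges that a ledger inherits by copying as part of its history. The history of the ledger of a stack node $J$ then consists exactly of the applications of Line~\ref{line:thin} to $J$ and to the nodes now below it. Indeed, pushing, popping and Line~\ref{line:thin} each preserve this statement. So each history has at most $(h+2)H\le P$ charges, and Lemma~\ref{lem:ledger} applies.

The map $G\mapsto G^{1/k}$ is operator monotone~\cite{Bha97}, so~\eqref{eq:display} gives
\begin{equation}\label{eq:below}
\Lambda\preceq U\preceq K\qquad\text{for every gap $U$ of a stack node.}
\end{equation}
The potentials of all stack nodes total $O(h^2Hd)$. Since $2^k>h$,
\begin{equation}\label{eq:trace}
\tr(K\Lambda^{-1})\le d\,\bigl(O(h^2H)\bigr)^{1/k}=O(d).
\end{equation}

Summing Lemma~\ref{lem:summaries} over the stack gives
\begin{equation}\label{eq:stack}
\pm\sum_J(M_J^\top M_J-K_J)\preceq7k\alpha K.
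\end{equation}
By Lemma~\ref{lem:thin} and~\eqref{eq:below}, Line~\ref{line:thin} replaces a Gram matrix $T$ by one that is at most $(1+\alpha)T+\alpha K$. Every version of $O_J^\top O_J$ is therefore at most $2M_J^\top M_J+2H\alpha K$. So the charges in the history of the top ledger satisfy
\[\sum T\preceq H\sum_J\bigl(2M_J^\top M_J+2H\alpha K\bigr)\preceq O(k)K.\]
For the same charges, $\sum\Delta=\sum_J(O_J^\top O_J-M_J^\top M_J)$. Lemma~\ref{lem:ledger} with scale $k\alpha$ gives $\pm\sum\Delta\preceq O(k\alpha)K$. Together with~\eqref{eq:stack}, this proves the first claim.

In particular, $\sum_JO_J^\top O_J\preceq2K$. When the while loop ends, \eqref{eq:trace} gives
\[\sum_J|O_J|\le16\tr(K\Lambda^{-1})/\ell+(h+2)m/h=O(m).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The adversary and the rest of the algorithm together form an adaptive adversary for the filter, so Theorem~\ref{thm:filter} applies.

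\emph{Independence of the marks.} Assign in advance an independent sequence of marks to every possible node $J$ of level $j\ge1$. Reservoir $j$ uses this sequence, in order, for the rows from which $M_J$ will be built. Until Line~\ref{line:harvest} is executed for $J$, these marks affect only which rows that reservoir keeps. They have no effect on any output, input row, summary, ledger, matrix $S_j$ or threshold. Consequently, if we condition on all the other coins, including the adversary's, then all the data of that execution are fixed, and the reservoir is a double sample with fixed thresholds. In the same way, at any execution of Line~\ref{line:push}, the marks of all nodes not yet formed are independent of the offered rows and their thresholds.

\emph{Failure probability.} There are three further ways to fail.
\begin{enumerate}
\item A call to $\textsc{Reweight}$ halts. In Line~\ref{line:harvest}, we have $\Lambda_j\preceq h^{-2}U_\pm=\frac{\beta}{q\alpha}U_\pm$. The thresholds in force just before the merge are large enough for Lemma~\ref{lem:thin}, because $K_{\ge J'}\preceq K_J\preceq T$ for both children $J'$ of $J$. In Line~\ref{line:thin}, the marks are fresh, $\beta/(q\alpha)=1$, and~\eqref{eq:below} holds. So each call halts with probability at most $n^{-10}$.
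\item After an execution of Line~\ref{line:push}, the reservoirs hold more than $C_1mk^2$ rows, for a large constant $C_1$. By Lemma~\ref{lem:reservoirs} and a Chernoff bound, this has probability at most $e^{-m}$.
\item An execution of Line~\ref{line:thin} fails to halve $|O_J|$. The double sample has expected size at most $2\sum_bp(b)\le|O_J|/4$, and $|O_J|>m/h$. So this has probability at most $e^{-m/(12h)}$.
\end{enumerate}
Since $m\ge\alpha^{-2}\ge(P\log n)^4$, the last two probabilities are also at most $n^{-10}$.

Until the first failure, every summary has at most $C_1mk^2$ rows. Hence Line~\ref{line:thin} is applied to each node at most $H=1+\log(C_1k^2h)=O(k)$ times. There are fewer than $2P\le4n$ nodes, so the first failure, if there is one, occurs among the first $n^2$ opportunities. By a union bound, with probability $1-O(1/n)$ neither the filter nor any of these steps fails.

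\emph{Accuracy.} By Lemma~\ref{lem:display}, the difference between $M_t^\top M_t$ and the Gram matrix of the filtered stream lies between $\pm O(k\alpha)K$. Here $K\preceq\mu I+2A_t^\top A_t$. The difference is supported on the row space of $A_t$, on which $\mu I\preceq A_t^\top A_t$. Since $k\alpha=c_1\eps$, for small $c_1$ it lies between $\pm(\eps/2)A_t^\top A_t$. Adding the error of the filter shows that $M_t$ is an $\eps$-approximation of $A_t$.

\emph{Space.} The unfinished block, the display, the newest summary and the reservoirs hold $O(mk^2)=O(dk^4/\eps^2)$ rows in total, and $k=O(\log\log\log(n\kappa))$. The rest of the state consists of $O(1)$ numbers per stored row and $O(h)$ matrices of size $d\times d$. Since $hd\le m$, this is within the stated memory. The initial replacement of $\eps$ by $\min\{\eps,\log^{-6}(n\kappa)\}$ accounts for the term $\log^{12}(n\kappa)$.
\end{proof}

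\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}
We use the following standard facts~\cite{Ver12,Mec19,Bha97}. Lipschitz constants refer to the Frobenius norm.
\begin{itemize}
\item An $s\times p$ standard Gaussian matrix with $s\ge p$ has expected norm at most $\sqrt s+\sqrt p$. All its singular values lie within $\sqrt p+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$.
\item An $L$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. For a uniform element of $SO(s)$ with $s\ge3$, the bound is $e^{-\Omega(st^2/L^2)}$.
\item The map from a matrix to its ordered vector of singular values is $1$-Lipschitz.
\end{itemize}

\begin{lemma}[One thinning step]\label{lem:spread}
Let $\rho$ be a sufficiently large integer constant, let $r\ge\rho$, and let $\rho$ divide $p$. Fix a set $S$ of $rp/\rho$ coordinates of $\R^{rp}$. With probability at least $1-2e^{-\Omega(p^2)}$, a uniformly random $p$-dimensional subspace of $\R^{rp}$ contains a subspace of dimension $p/\rho$ on which
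\[\rho\|y_S\|^2\ge(1+r^{-1/2})\|y\|^2.\]
\end{lemma}
\begin{proof}
Realize the subspace as the column space of an $rp\times p$ Gaussian matrix $\Gamma$. Let $\Gamma_S$ consist of its $s=rp/\rho\ge p$ rows in $S$. The matrix $Z=(\Gamma_S^\top\Gamma_S-sI)/\sqrt{sp}$ has $\E\tr Z=0$, $\E\tr Z^2=p+1$ and $\E\|Z\|^4=O(1)$. A uniformly chosen eigenvalue $\lambda$ of $Z$ thus has $\E\lambda=0$, $\E\lambda^2\ge1$ and $\E\lambda^4=O(1)$. H\"older's inequality gives $\E\lambda_+=\frac12\E|\lambda|=\Omega(1)$. By the Paley--Zygmund inequality, $\Pr[\lambda\ge6\eta]\ge2\eta$ for an absolute constant $\eta\in(0,1/6)$. An eigenvalue $\lambda\ge6\eta$ corresponds to a singular value of $\Gamma_S$ that is at least $\sqrt s+2\eta\sqrt p$.

Let $\varphi$ rise linearly from $0$ at $\sqrt s+\eta\sqrt p$ to $1$ at $\sqrt s+2\eta\sqrt p$, and be constant on either side. The sum of $\varphi$ over the singular values of $\Gamma_S$ is $(1/\eta)$-Lipschitz and has mean at least $2\eta p$. So, except with probability $e^{-\eta^4p^2/2}$, at least $\eta p$ singular values of $\Gamma_S$ are at least $\sqrt s+\eta\sqrt p$.

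Next let $u=\lceil\eta p/2\rceil$. The average of the $u$ largest singular values of $\Gamma$ is $u^{-1/2}$-Lipschitz and has mean at most $\sqrt{rp}+\sqrt p$. So, except with probability $e^{-up/2}$, at most $u-1\le\eta p/2$ singular values of $\Gamma$ exceed $\sqrt{rp}+2\sqrt p$.

Take $\rho\ge25/\eta^2$. Intersecting the two corresponding spans of right singular vectors gives a subspace of dimension at least $\eta p/2\ge p/\rho$ on which
\[\frac{\sqrt\rho\,\|\Gamma_Sx\|}{\|\Gamma x\|}\ge\frac{\sqrt r+\eta\sqrt\rho}{\sqrt r+2}\ge\frac{\sqrt r+5}{\sqrt r+2}\ge1+r^{-1/2}.\qedhere\]
\end{proof}

For large $d$, the parameters of Section~\ref{sec:lower} satisfy
\[\rho\le r\le d^{o(1)},\qquad1/\eps\le d^{o(1)},\qquad\rho^h\le(\log\kappa)^{1/3}\le d^{1/3},\qquad d_h\ge d/(8\rho^h)\ge d^{2/3}/8.\]

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $G$ be standard Gaussian. Its singular values lie in the stated range with probability $1-o(1)$. Fix a chain, and let $C_j=G_{S_j}^\top G_{S_j}$. Let $V_j$ be spanned by the top $d_j$ generalized eigenvectors of the pair $(C_j,C_{j-1})$ restricted to $V_{j-1}$. Thus $V_j$ is a function of $C_0,\ldots,C_j$.

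Multiplying $G_{S_j}$ on the left by an orthogonal matrix changes neither the law of $G$ nor $C_0,\ldots,C_j$. It follows by induction that $G_{S_j}V_j$ is a uniformly random $d_j$-dimensional subspace of $\R^{s_j}$. Its dimension is $d_j$ because $s_j\ge d_{j-1}$, so that restriction to $S_j$ is almost surely injective on $G_{S_{j-1}}V_{j-1}$. By Lemma~\ref{lem:spread} and the min-max principle, except with probability $2he^{-\Omega(d_h^2)}$, we have $\rho C_j\succeq(1+r^{-1/2})C_{j-1}$ on $V_j$ for every $j\ge1$. Since $h/\sqrt r\ge12\eps$, this implies
\begin{equation}\label{eq:drift}
\rho^h\|G_{S_h}x\|^2\ge(1+12\eps)\|Gx\|^2\qquad\text{for all }x\in V_h.
\end{equation}

Choose $x_1,\ldots,x_{d_h}\in V_h$ such that the vectors $G_{S_h}x_l$ are orthonormal. For $i\in S_h$, let $\tau_i=\sum_l\ip{g_i,x_l}^2$. These numbers depend only on the subspace $G_{S_h}V_h$. They are therefore distributed as the squared row norms of the first $d_h$ columns of a uniform element of $SO(s_h)$. Each has the Beta$(d_h/2,(s_h-d_h)/2)$ distribution, so $r\tau_i$ has mean $1$ and variance at most $2/d_h$.

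It follows that $f=\sum_{i\in S_h}(1-r\tau_i)_+$ has mean at most $r\sqrt{2d_h}\le\eps d_h/2$. Each term is a $2\sqrt r$-Lipschitz function of one row, so $f$ is $2r\sqrt{d_h}$-Lipschitz. Hence $f\le\eps d_h$ except with probability $e^{-\Omega(\eps^2d_h^2/r)}$.

Both failure probabilities are at most $\exp(-d^{4/3-o(1)})$. The number of chains is at most $\prod_j2^{s_j}\le4^{s_0}\le\exp(d^{1+o(1)})$. So we can fix $G$ such that~\eqref{eq:drift} and $f\le\eps d_h$ hold for every chain. For $w$ as in the lemma,
\[\sum_l\sum_iw_i\ip{g_i,x_l}^2=\sum_iw_i\tau_i\ge\frac1r\Bigl(\sum_iw_i-\frac{2s_0}{d_h}f\Bigr)\ge(1-4\eps)d_0.\]
By~\eqref{eq:drift}, $\sum_l\|Gx_l\|^2\le d_0/(1+12\eps)$. Since $(1-4\eps)(1+12\eps)>1+2\eps$ for $\eps\le1/10$, one of the $x_l$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We defeat any algorithm that stores at most $rd/(8\rho)$ rows. This quantity is $\Omega(d\eps^{-2}(\log\log\kappa)^2)$.

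\emph{The stream.} The adversary starts with the $d$ rows $e_1/\sqrt d$ and $(e_1+e_i)/\sqrt d$ for $2\le i\le d$. It then inserts \emph{gadgets} $u=1,2,\ldots$. Put $\lambda=300s_0/(\eps d_h)$. Gadget $u$ consists of the $s_0$ rows
\[\lambda^{u/2}\bigl(\sqrt{d_h}\,e_{1+(i\bmod d_h)},\ g_i\bigr)\in\R^{d_h}\oplus\R^{d_0},\]
placed isometrically in $\R^d$. Call the first summand its \emph{anchor}. The gadget's Gram matrix has norm at most $5s_0\lambda^u$, and its restriction to the anchor is $s_0\lambda^uI$.

Each gadget has a stage $j$, initially $0$, and a partial chain $S_0\supset\cdots\supset S_j$ such that $S_j$ contains all its stored rows. Its \emph{protected space} is the sum of its anchor and $V_j$. A new gadget is placed orthogonally to $e_1$ and to all current protected spaces. After each gadget is inserted, the adversary inspects the stored set. While some gadget at a stage $j<h$ has at most $s_{j+1}$ stored rows, the adversary chooses $S_{j+1}\subset S_j$ containing them and advances that gadget. The stream ends when some gadget reaches stage $h$.

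Suppose no gadget has finished and none can advance. A gadget at stage $j$ then has more than $rd_j/\rho$ stored rows, so the values $d_j$ of all gadgets sum to at most $d/8$. The protected spaces have total dimension at most $d/4$. This leaves room for a new gadget, which needs at most $2d_0\le d/2$ dimensions. It also shows that there are at most $d/(8d_h)\le\rho^h$ gadgets at this point. So the stream ends after $N\le\rho^h+1$ gadgets, and has at most $d+Ns_0\le d^2$ rows.

\emph{The condition number.} For $t\le d$, the first $t$ rows form a triangular matrix on $t$ coordinates whose inverse has norm at most $\sqrt d(1+\sqrt d)\le2d$. From time $d$ on, the matrix has full column rank and its least singular value cannot decrease. The norm of the final matrix is at most $(11s_0\lambda^N)^{1/2}$. So the online condition number is at most $7d^2\lambda^{N/2}$. Now $\log\lambda=O(h+\log(1/\eps))=O(\sqrt{\log\kappa})$, and hence $N\log\lambda=O((\log\kappa)^{5/6})\le\log\kappa$. The online condition number is thus at most $7d^2\sqrt\kappa\le\kappa$.

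\emph{No reweighting succeeds.} Suppose that scaling the stored rows by $\sqrt{w_i}$ gives an $\eps$-approximation at the end of the stream. Protected spaces only shrink, so the final protected space of each gadget is orthogonal to all later rows.

Testing on $e_1$ shows that the weights of the first $d$ rows sum to at most $2d$. Their Gram matrix, weighted or not, therefore has norm at most $4$. On a coordinate vector of the anchor of gadget $u$, the true quadratic form is at most $1.1s_0\lambda^u$. Testing on these vectors shows that every gadget row has $w_i\le2s_0/d_h$. Consequently, the Gram matrix of all rows before gadget $u$, weighted or not, has norm at most
\[4+\frac{2s_0}{d_h}\cdot10s_0\lambda^{u-1}\le\frac{\eps s_0\lambda^u}{10}.\]

Now let $u$ be the gadget that reached stage $h$, and let $i$ range over its rows. Its weights are supported on $S_h$. Testing on its $d_h$ anchor vectors and averaging gives $\sum_iw_i\ge(1-\eps)s_0-\eps s_0/10\ge(1-2\eps)s_0$. Testing on any unit vector $x\in V_h$, for which $\|Gx\|^2\ge s_0/4$, gives
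\[\sum_iw_i\ip{g_i,x}^2\le(1+\eps)\bigl(\|Gx\|^2+\eps s_0/10\bigr)\le(1+2\eps)\|Gx\|^2.\]
This contradicts Lemma~\ref{lem:gadget}.
\end{proof}
\end{document}
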